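# A Short Proof of the Convex Hull Theorem for the Two-Node Network Restoration Problem – with a Corrected Extension to Parallel Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The network restoration problem asks for enough spare capacity to reroute the traffic of any one failed edge. For two nodes joined by parallel edges, with unit-capacity facilities and nonnegative integer demands, Magnanti and Wang showed that the cutset capacity, $Q$-subset and nonnegativity inequalities describe the convex hull of the integer solutions. This paper gives a short, self-contained proof that splits a fractional solution directly into two solutions of integer total capacity. It also shows that their stated extension to parallel paths is false. Under the same assumptions on the data, the splitting argument gives a correct description for parallel paths.

## 1. Introduction

A telecommunication network survives the loss of a link only if the other links have room for the displaced traffic. Capacity comes in whole units, so planning for failures leads to an integer program. Every cut of the network yields a relaxation of this program on two nodes joined by parallel edges. A linear description of the two-node problem therefore supplies cutting planes for all networks.

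Magnanti and Wang [11, Theorem 5.2] found such a description using their $Q$-subset inequalities. Wang [13] and Balakrishnan, Magnanti, Sokol and Wang [3] develop the study of restoration further. Bienstock and Muratore [5] derive facets for related survivability models, and Brightwell, Oriolo and Shepherd [6] study capacity reservations that protect a single flow.

The proof in [11] solves the linear relaxation for every cost vector. It analyzes the optimal value as a function of total capacity, derives an integer algorithm, and handles ties in the costs so as to place all integer optima on one inequality. We know of no simpler published proof, though we have not examined the full texts of [3, 5, 6, 13].

The proof given here uses no cost vector. For a point of fractional total capacity $Y$, we write down the most that each edge can contribute to a solution of total $\lfloor Y\rfloor$, and to one of total $\lceil Y\rceil$. The inequalities of the theorem say that these contributions are sufficient, and the decomposition follows by choosing a point on a line segment. The argument needs two lemmas of a few lines each. Its only outside fact is that a polytope is the convex hull of its extreme points.

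Several ingredients are known, and we reprove those that we use.

- The use of $Y$ as a parameter, the aggregate inequality (3.1), and integrality for integer $Y$ come from [11].
- Lemma 3.1(a) is the basic mixed-integer rounding inequality of Nemhauser and Wolsey [12].
- Decomposing a point between two consecutive integer levels is the viewpoint of Balas [4] and of Cook, Kannan and Schrijver [7]. The general theory of such splits [1, 8] suggests another route, through a structure theorem and a classification of the bases of the relaxation. We need neither.
- Magnanti, Mirchandani and Vachani [10] and Di Summa [9] describe other sets governed by one integer variable. Our choice of $Q$ is analogous to the threshold rule with which Atamtürk and Rajan [2] separate the inequalities of [10].

Section 2 states the model and Section 3 treats the inequalities. Section 4 proves the two-node theorem at full strength. Section 5, which that proof does not need, refutes and corrects the parallel path statement [11, Theorem 5.6]. Section 6 concludes. We neither use nor revisit the facet conditions of [11].

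## 2. Problem Description

### 2.1. Assumptions and notation

Each edge $e$ has a nonnegative integer demand $d_e$. If $e$ fails, this demand must be routed between its ends on the spare capacity of the other edges. Edges fail one at a time, facilities have unit capacity, and there is no spare capacity to begin with.

For a vector $v$ and an index set $S$, write $v_S=\sum_{e\in S}v_e$. Inequalities, floors and ceilings of vectors are componentwise.

### 2.2. Integer programming model

By the max-flow min-cut theorem, spare capacities $y\ge 0$ are sufficient exactly when they satisfy the *cutset capacity inequalities*

$$y_{C\setminus\{e\}}\ge d_e\qquad\text{for every cutset } C \text{ and every } e\in C. \tag{2.1}$$

An *integer solution* is a nonnegative integer vector satisfying (2.1).

Until Section 5, the network has two nodes and parallel edges $K=\{1,\dots,k\}$. Its only cutset is $K$, so nonnegativity and (2.1) become

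$$0\le y_j\le Y-d_j\quad\text{for all } j\in K,\qquad\text{where } Y=y_K. \tag{2.2}$$

We call $Y$ the *total* of $y$.

## 3. The Family of $Q$-Subset Inequalities

For $Q\subseteq K$, let $q=|Q|$, $\bar Q=K\setminus Q$ and $D_Q=\sum_{j\in Q}d_j$. Adding the upper bounds in (2.2) over $Q$ gives

$$y_{\bar Q}\ge D_Q-(q-1)Y. \tag{3.1}$$

This holds for every $Q$, including the empty set.

For $q\ge2$, let $r_Q\in\{1,\dots,q-1\}$ be congruent to $D_Q$ modulo $q-1$. The *$Q$-subset inequality* is $r_Qy_Q+(r_Q+1)y_{\bar Q}\ge r_Q\lceil D_Q/(q-1)\rceil$, or equivalently,

$$y_{\bar Q}\ge r_Q\left(\left\lceil \frac{D_Q}{q-1}\right\rceil-Y\right). \tag{3.2}$$

We will apply the following lemma with $s=y_{\bar Q}$, $D=D_Q$ and $p=q-1$.

**Lemma 3.1.** *Let $D$ and $p\ge-1$ be integers, and let $s$ and $Y$ be real numbers with $s\ge0$ and $s\ge D-pY$. When $p\ge1$, let $r\in\{1,\dots,p\}$ be congruent to $D$ modulo $p$, and consider the inequality*

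$$s\ge r(\lceil D/p\rceil-Y). \tag{3.3}$$

*(a) If $p\ge1$ and $Y$ is an integer, then (3.3) holds.*

*(b) If $p\le0$ or (3.3) holds, then for every integer $m$ with $|Y-m|\le1$,*

$$s\ge(1-|Y-m|)(D-pm).$$

**Proof.** (a) Let $t=\lceil D/p\rceil-Y$. If $t\le0$, use $s\ge0$. If $t\ge1$, then $s\ge D-pY=r+p(t-1)\ge rt$.

(b) Let $h=D-pm$. Since $s\ge0$, we may assume $h\ge1$. If $Y\ge m$ and $p\ge h$, then $r=h$ and $\lceil D/p\rceil=m+1$, so the claim is exactly (3.3). Otherwise, either $Y\ge m$ and $p<h$, or $Y<m$ and $-p\le1\le h$. In both cases $p(Y-m)\le h|Y-m|$, and so

$$s\ge h-p(Y-m)\ge h(1-|Y-m|).\qquad\blacksquare$$

## 4. The Integer Programming Convex Hull

**Theorem 4.1** (Magnanti and Wang). *For two nodes joined by parallel edges $K$ with nonnegative integer demands, the convex hull of the integer solutions is described by*

*(i) the cutset capacity inequalities;*

*(ii) the $Q$-subset inequalities for all $Q\subseteq K$ with $|Q|\ge2$; and*

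*(iii) the nonnegativity constraints.*

We first dispose of points with integer total.

**Lemma 4.2.** *If $y$ satisfies (2.2) and $Y$ is an integer, then $y$ is a convex combination of integer solutions $z$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$.*

**Proof.** The polytope $\{z:\lfloor y\rfloor\le z\le\lceil y\rceil,\ z_K=Y\}$ contains $y$. Its points satisfy (2.2), because the bounds $0$ and $Y-d_j$ are integers. A point of this polytope with one fractional coordinate has a second one. We can shift a small amount between the two in either direction, so the point is not extreme. ■

**Proof of Theorem 4.1.** By (3.1) and Lemma 3.1(a), every integer solution satisfies the system. Conversely, let $y$ satisfy it. By Lemma 4.2, it suffices to write $y$ as a convex combination of solutions of (2.2) with integer totals.

We may assume $n<Y<n+1$ for an integer $n$. For $m\in\{n,n+1\}$, let $\lambda_m=1-|Y-m|$. These weights are positive, add to 1, and satisfy $\lambda_nn+\lambda_{n+1}(n+1)=Y$. Define

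$$u^m_j=\min\{y_j,\ \lambda_m(m-d_j)\}.$$

We claim that

$$0\le u^m\le y,\qquad u^n+u^{n+1}\ge y,\qquad u^m_K\ge\lambda_mm. \tag{4.1}$$

The first statement holds because $Y\ge d_j$ implies $n\ge d_j$. For the second, either one of $u^n_j$ and $u^{n+1}_j$ equals $y_j$, or their sum is $Y-d_j\ge y_j$. For the third, let $Q=\{j:u^m_j<y_j\}$. Lemma 3.1(b) gives

$$u^m_K=\lambda_m(qm-D_Q)+y_{\bar Q}\ \ge\ \lambda_m(qm-D_Q)+\lambda_m\bigl(D_Q-(q-1)m\bigr)=\lambda_mm .$$

By (4.1),

$$0\le y-u^{n+1}\le u^n\le y.$$

The total of $y-u^{n+1}$ is at most $Y-\lambda_{n+1}(n+1)=\lambda_nn$, and the total of $u^n$ is at least $\lambda_nn$. Hence some point $a$ on the segment joining these two vectors has total $\lambda_nn$. Set $z^n=a/\lambda_n$ and $z^{n+1}=(y-a)/\lambda_{n+1}$. Then

$$y=\lambda_nz^n+\lambda_{n+1}z^{n+1},\qquad z^m_K=m,\qquad 0\le\lambda_mz^m\le u^m. \tag{4.2}$$

In particular $0\le z^m_j\le m-d_j$, so each $z^m$ solves (2.2) with integer total. ■

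**Example 4.1.** Let $d=(4,4,4,1)$ and $y=(\frac32,\frac32,\frac32,1)$, so that $Y=\frac{11}2$. Then $u^5=(\frac12,\frac12,\frac12,1)$, $u^6=(1,1,1,1)$ and $a=u^5$. The proof expresses $y$ as the midpoint of $(1,1,1,2)$ and $(2,2,2,0)$.

**Remark 1.** The proof of Lemma 3.1(b) uses (3.3) only when $Y\ge m$. Thus the argument above uses at most one $Q$-subset inequality, the one for

$$Q=\{j:\ y_j>(n+1-Y)(n-d_j)\}.$$

A solution of (2.2) with fractional total therefore lies in the convex hull if and only if this set has fewer than two elements or its inequality holds. This solves the separation problem in $O(k)$ arithmetic operations.

## 5. The Convex Hull for Parallel Paths

### 5.1. The model and a counterexample

Now let two nodes be joined by $k\ge2$ internally disjoint paths $P_1,\dots,P_k$. Give the label $j$ to an edge of largest demand on $P_j$, and let $K=\{1,\dots,k\}$. A *transversal* of a subset of $K$ consists of one edge from each path indexed by that subset.

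For $e\in P_j$, let $b_e$ be the largest demand on $P_j\setminus\{e\}$, or $0$ if that set is empty. Given $y$, let

$$x_j=\min_{e\in P_j}y_e,\qquad X=x_K.$$

Every cutset is a disjoint union of minimal cutsets, so for $y\ge0$ only the minimal ones matter in (2.1). These are the pairs of edges on one path and the transversals of $K$. Nonnegativity and (2.1) are therefore equivalent to

$$y\ge b\qquad\text{and}\qquad 0\le x_j\le X-d_j\ \text{ for all } j\in K. \tag{5.1}$$

Theorem 5.6 of [11] asserts that the convex hull is given by the system of Theorem 4.1 on the edges of $K$, together with $y_e\ge y_j$ and $y_e\ge d_j$ for $e\in P_j\setminus\{j\}$. This assertion fails.

**Example 4.1 continued.** Let $P_1,P_2,P_3$ be single edges of demand 4, and let $P_4=\{4,5\}$ with $d_4=1$ and $d_5=0$. Consider

$$y=(\tfrac32,\tfrac32,\tfrac32,1,1).$$

Its first four coordinates lie in the two-node convex hull, and $y_5=y_4=d_4$. Thus it satisfies the asserted system, and its coordinates add to $13/2$.

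However, the coordinates of every integer solution add to at least 7. To see this, put $w=y_1+y_2+y_3$. Adding the constraints in (5.1) for $j=1,2,3$ gives $2w+3x_4\ge12$. If $x_4=0$, then $w\ge6$ and $y_5\ge b_5=1$. If $x_4\ge1$, the sum is at least $w+2x_4\ge6+x_4/2>6$. So the displayed point is outside the convex hull.

The argument in [11] would require extreme points of the path system to project to extreme points of the two-node system. They need not, since $\max\{y_j,d_j\}$ has a break at $y_j=d_j$.

### 5.2. A complete description

The remedy is to subtract the compulsory capacities $b$ before rounding. Let $Q\subseteq K$ with $q\ge2$. Let $S$ be a transversal of $\bar Q$, and let $C$ be a transversal of $K$, not necessarily containing $S$. With $r\in\{1,\dots,q-1\}$ congruent to $D_Q-b_S$ modulo $q-1$, consider

$$y_S-b_S\ge r\left(\left\lceil\frac{D_Q-b_S}{q-1}\right\rceil-y_C\right). \tag{5.2}$$

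When every path is a single edge, this is (3.2). In the example, the choice $Q=\{1,2,3\}$, $S=\{5\}$ and $C=K$ gives $y_1+\dots+y_5\ge7$.

**Theorem 5.1.** *For $k\ge2$ parallel paths with nonnegative integer demands, the convex hull $H$ of the integer solutions is described by the cutset capacity inequalities (2.1), the inequalities (5.2), and nonnegativity.*

**Proof.** Let $y$ satisfy (5.1). For any $Q\subseteq K$ and any transversal $S$ of $\bar Q$, inequality (3.1) applied to $x$ gives $y_S\ge x_{\bar Q}\ge D_Q-(q-1)X$. So Lemma 3.1 applies with

$$s=y_S-b_S,\qquad D=D_Q-b_S,\qquad p=q-1,$$

and with $X$ in place of $Y$. Since $X$ is the minimum of $y_C$ over the transversals $C$ of $K$, the inequalities (5.2) for all $C$ are together equivalent to (3.3). Part (a) of the lemma shows that they are valid.

For the converse, we need two properties of $H$. First, adding a unit of capacity preserves feasibility. By convexity, any vector that dominates a point of $H$ lies in $H$.

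Second, for $z\in\mathbb R^K$ define $L(z)_e=\max\{b_e,z_j\}$ for $e\in P_j$. The map $L$ sends integer solutions of the two-node problem to integer solutions of the path problem. Since $b$ is integral, $L$ is affine on the box between $\lfloor z\rfloor$ and $\lceil z\rceil$. Lemma 4.2 thus gives $L(z)\in H$ whenever $z$ solves (2.2) with integer total.

Now suppose that $y$ satisfies (5.1) and (5.2). If $X$ is an integer, then $y\ge L(x)\in H$ and we are done. Otherwise let $n=\lfloor X\rfloor$. For $m\in\{n,n+1\}$, set $\lambda_m=1-|X-m|$ and

$$u^m_j=\min\Bigl\{\lambda_m(m-d_j),\ \min_{e\in P_j}\bigl(y_e-(1-\lambda_m)b_e\bigr)\Bigr\}.$$

We verify (4.1) with $x$ in place of $y$.

1. *$0\le u^m\le x$.* This follows from $n\ge d_j$ and $y\ge b\ge0$.

2. *$u^n+u^{n+1}\ge x$.* An edge with $b_e\ge n+1-d_j$ can be dropped from both minima, since its term is at least $\lambda_mb_e\ge\lambda_m(m-d_j)$. The remaining edges have $b_e\le n-d_j$. According to which terms attain the minima, $u^n_j+u^{n+1}_j$ has one of the forms

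   $$X-d_j,\qquad y_e+\lambda_m(m-d_j-b_e),\qquad y_e+y_{e'}-(\lambda_{n+1}b_e+\lambda_nb_{e'}).$$

   The first is at least $x_j$, and the second is at least $y_e\ge x_j$. The third is at least $y_e+y_{e'}-\max\{y_e,y_{e'}\}\ge x_j$.

3. *$u^m_K\ge\lambda_mm$.* Let $Q=\{j:u^m_j=\lambda_m(m-d_j)\}$. Form $S$ by choosing, on each other path, an edge that attains the minimum. By Lemma 3.1(b),

   $$u^m_K=\lambda_m(qm-D_Q+b_S)+(y_S-b_S)\ge\lambda_mm.$$

The segment argument from (4.1) to (4.2) now gives $x=\lambda_nz^n+\lambda_{n+1}z^{n+1}$, with $z^m_K=m$ and $0\le\lambda_mz^m\le u^m$. Each $z^m$ solves (2.2), so

$$\lambda_nL(z^n)+\lambda_{n+1}L(z^{n+1})\in H.$$

The coordinate of this point at $e\in P_j$ equals $b_e$, or $x_j$, or $\lambda_mz^m_j+(1-\lambda_m)b_e$ for one of the two values of $m$. Each is at most $y_e$, the last by the definition of $u^m$. Hence $y$ dominates a point of $H$, and $y\in H$. ■

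## 6. Conclusion

For unit facilities and nonnegative integer demands, the $Q$-subset inequalities ensure that a fractional two-node solution can be split between the two nearest integer totals. This proves the theorem of Magnanti and Wang and identifies the one inequality that must be checked at a given point. On parallel paths, the same splitting gives the convex hull once the inequalities account for the capacity that each edge must hold for the other edges of its own path.

## References

[1] K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. *Mathematical Programming*, 102:457–493, 2005.

[2] A. Atamtürk and D. Rajan. On splittable and unsplittable flow capacitated network design arc-set polyhedra. *Mathematical Programming*, 92:315–333, 2002.

[3] A. Balakrishnan, T. Magnanti, J. Sokol, and Y. Wang. Spare-capacity assignment for line restoration using a single-facility type. *Operations Research*, 50:617–635, 2002.

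[4] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[5] D. Bienstock and G. Muratore. Strong inequalities for capacitated survivable network design problems. *Mathematical Programming*, 89:127–147, 2000.

[6] G. Brightwell, G. Oriolo, and F. B. Shepherd. Reserving resilient capacity in a network. *SIAM Journal on Discrete Mathematics*, 14:524–539, 2001.

[7] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[8] S. Dash, O. Günlük, and C. Raack. A note on the MIR closure and basic relaxations of polyhedra. Optimization Online, December 2010.

[9] M. Di Summa. On a class of mixed-integer sets with a single integer variable. *Operations Research Letters*, 38, 2010.

[10] T. Magnanti, P. Mirchandani, and R. Vachani. The convex hull of two core capacitated network design problems. *Mathematical Programming*, 60:233–250, 1993.

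[11] T. Magnanti and Y. Wang. Polyhedral properties of the network restoration problem – with the convex hull of a special case. Working Paper OR 323-97, Operations Research Center, MIT, 1997.

[12] G. Nemhauser and L. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.

[13] Y. Wang. *Modeling and Solving Single and Multiple Facility Network Restoration Problems*. PhD thesis, MIT, 1998.
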